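# Multi-Product Pricing with an Unknown Demand Model: Experiments on a Single Product Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $n$ products whose linear demand curve has $n^2+n$ unknown parameters. Known semi-myopic policies keep the $T$-period revenue loss near its minimal order, $\sqrt T$, by perturbing the myopic price vector in all $n$ directions. We ask what is achievable if the seller may experiment with only one product, and must charge the greedy iterated least squares (ILS) price for all the others. We show that nothing is lost beyond logarithmic factors. We construct a deterministic policy that does not know $T$ and has regret $\sqrt T$ times a power of $\log T$. Under this policy, the expected number of periods in which any other product leaves its greedy price is bounded independently of $T$. The result holds for every $n$, even when the products have unrelated demands. The policy times its experiments so that estimation noise moves the greedy prices in the directions that have not yet been explored.

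**Keywords:** Dynamic pricing, multiple products, least squares, restricted experimentation.

## 1 Introduction

A firm that wants to learn the demand for many products would seem to need price experiments on all of them. This paper shows that one is enough.

**Overview of the problem.** Keskin and Zeevi (2014) study a seller who repeatedly fits a linear demand model by least squares. The *greedy ILS* policy charges the prices that are optimal for the fitted model. Because this policy performs poorly, they add small deviations from the greedy prices. With several products they require *orthogonal pricing*, under which the deviations in each block of $n$ periods contain an orthogonal basis of the price space. They obtain regret $O(\sqrt T\log T)$ and show that order $\sqrt T$ is unavoidable.

A seller may not have this much freedom. It may be allowed to test the price of one product, or to add one common surcharge to all products, while the remaining decisions are left to standard estimate-and-optimize software. The deviations then lie on a single line. Can such a seller still attain the $\sqrt T$ rate?

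**Focus on indirect exploration.** Information must accumulate in all $n$ directions, and the experiments supply only one. The other $n-1$ must come from movements of the greedy prices. These prices are functions of a noisy estimate, so an experiment on one product can disturb all of them. To first order, however, the disturbance may vanish in exactly the directions where information is missing. The seller must therefore create a link from its experiments to those directions, and do so cheaply.

**Related literature.** Lai and Robbins (1982) showed that greedy least squares control can converge to a wrong limit, and den Boer and Zwart (2014) established this for the pricing of one product. Keskin and Zeevi (2018) and Slivkins, Xu and Zuo (2025) examine such failures more generally. The usual remedy is forced price variation (Broder and Rusmevichientong 2012, den Boer and Zwart 2014).

The closest papers to ours are Keskin and Zeevi (2014) and den Boer (2014). Following Lai and Wei (1982), both control the smallest eigenvalue of the design matrix, and both use perturbations that range over the whole price space. Their arguments give no growth of that eigenvalue when the perturbations have rank one.

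Greedy policies can succeed when something else makes the actions informative. Examples are random covariates (Qiang and Bayati 2016, Bastani, Bayati and Khosravi 2021), changing inventories (den Boer and Zwart 2015), and dispersed offline data (Bu, Simchi-Levi and Xu 2022). Our seller has only an initial sample of fixed size. In system identification it is known that one need not excite every input of a closed loop (Bazanella, Gevers and Mišković 2010). That work concerns a fixed feedback controller, whereas our feedback passes through an estimator whose response to new data dies out. We know of no earlier regret guarantee for the problem posed here.

**Main contributions and organization of the paper.** We prove that experiments along one fixed direction achieve regret $\sqrt T$ up to logarithmic factors, for any number of products. We need no condition on the cross-price effects, and all $n^2+n$ parameters are learned. The proof rests on an amplification scheme that turns a minute fluctuation of the greedy prices into useful price variation. Section 2 states the problem, Section 3 gives the policy and the results, and Section 4 discusses their limits. All proofs are in the appendix.

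## 2 Problem Formulation

**Basic model elements.** In period $s=1,2,\ldots$ the seller chooses $p_s\in[\ell,u]^n$ and observes
$$D_s=a+Bp_s+\epsilon_s .$$
The shocks $\epsilon_{is}$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$. They are sub-Gaussian: $\mathbb E e^{z\epsilon_{is}}\le e^{\bar\sigma^2z^2/2}$ for all $z$.

The parameter $\theta=(a,B)$ lies in a known compact rectangle $\Theta$. Throughout $\Theta$, the matrix $H=-(B+B^{\mathsf T})$ is positive definite and the revenue-maximizing price $\varphi(\theta)=H^{-1}a$ lies in $(\ell,u)^n$.

**Performance metric.** The regret of a policy $\pi$ is its expected revenue shortfall relative to charging $\varphi(\theta)$:
$$\Delta^\pi_\theta(T)=\tfrac12\,\mathbb E\sum_{s\le T}(p_s-\varphi(\theta))^{\mathsf T}H(p_s-\varphi(\theta)).$$
It is at most a constant times $\mathbb E R_T$, where $R_T=\sum_{s\le T}|p_s-\varphi(\theta)|^2$.

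**Greedy ILS.** Let $\widehat\theta_s=(\widehat a_s,\widehat B_s)$ be the least squares estimate from the first $s$ observations, and let $\vartheta_s$ be its projection onto $\Theta$. The greedy price is $m_s=\varphi(\vartheta_s)$, and $\widehat H_s$ denotes the matrix $H$ of $\vartheta_s$. We measure information by
$$J_s=\sum_{j\le s}(p_j-\bar p_s)(p_j-\bar p_s)^{\mathsf T},\qquad \bar p_s=s^{-1}\sum_{j\le s}p_j .$$
This matrix is nondecreasing in $s$.

**Experiments in one direction.** Fix a unit vector $v$. Least squares needs initial data, so we also fix $n+1$ affinely independent feasible price vectors. In a *test period* the seller charges the next of these in rotation. In every other period the seller must use
$$p_{s+1}=m_s+d_s\,v,\qquad d_s\in\mathbb R. \tag{2.1}$$
If $v$ is the first coordinate vector, products $2,\ldots,n$ carry exactly their greedy ILS prices. We write $S_s=1/(v^{\mathsf T}J_s^{-1}v)$ for the information along $v$.

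We assume that $\theta\in\Theta_0$, where $\Theta_0$ is a compact subset of the interior of $\Theta$ on which $v\cdot a\ne0$. For experiments on product 1, the last condition says that this product's demand intercept is not zero.

**Notation.** We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The relation $X\lesssim Y$ means $X\le CY$ for a constant $C$ that depends only on the primitives above, uniformly over $\Theta_0$. A quantity indexed by $s$ is *predictable* if the first $s$ observations determine it.

## 3 Analysis of Experiments in One Direction

### 3.1 The Relayed ILS Policy

The policy has one small parameter $\delta>0$. Let $b\ge1$ be an absolute constant, to be fixed in Section 3.2, and put
$$E=28(20b)^n,\qquad N=\big\lceil(2\log(1/\delta))^E\big\rceil .$$
The first $N$ periods are test periods. For $t=N,2N,4N,\ldots$, *epoch $t$* consists of the decisions indexed by $s=t,\ldots,2t-1$. Its parameters are
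$$L=\log^2(t/\delta),\quad K_i=L^{(20b)^i}\ (0\le i\le n),\quad \lambda=\frac{\sqrt t}{K_n},\quad \kappa=\lambda^{-1/2},\quad U=\frac{tL}{\lambda}.$$
For small $\delta$, the choice of $N$ gives $K_n^{14}\le t$ in every epoch, so $\kappa\le K_n^{-3}$.

If $\lambda_{\min}(J_t)<\lambda/2$, the whole epoch consists of test periods. We will show that such *test epochs* are unlikely ever to occur. Otherwise the epoch is *regular*, and it has two parts.

**First part.** For $s<3t/2$, use (2.1) with $d_s=\pm t^{-1/4}$. The sign is that of $v^{\mathsf T}J_s^{-1}(m_s-\bar p_s)$, and is positive in case of a tie.

**Second part.** While $\lambda_{\min}(J_s)<\lambda$, run successive *phases*. When no further phase is needed, set $d_s=0$.

At the start of a phase, choose the smallest $i\in\{0,\ldots,n-1\}$ such that $J_s$ has no eigenvalue in $(K_i\lambda,K_{i+1}\lambda)$. Such an $i$ exists because one of the $n$ eigenvalues is below $\lambda$. Put
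$$K=K_i,\qquad \eta=K^{-b},\qquad\text{so that}\quad K_{i+1}=\eta^{-20}.$$
Let $r\ge1$ be the number of eigenvalues that are at most $K\lambda$. The phase ends as soon as the $r$th smallest eigenvalue exceeds $K\lambda$.

During the phase, let $\Pi_s$ be the spectral projector of $M_s=\lambda J_s^{-1}\widehat H_s^{-1}$ associated with its $r$ largest eigenvalues. These are the poorly explored directions. The policy monitors
$$\xi_s=\lambda^{3/2}\,\Pi_sJ_s^{-1}(m_s-\bar p_s),$$
which measures how informative the greedy price is about those directions. It repeats the following *cycle* until the phase ends.

1. *Rest.* Set $d_s=0$ until $|\xi_s|\le\eta^4/2$.
2. *Wait.* Set $d_s=0$ until $|\xi_s|\ge\kappa\eta^5$.
3. *Amplify.* While $|\xi_s|<\eta^4$, run another complete *round*.

At the start of a round, record $x=|\xi_s|$ and $S=S_s$. During the round, write
$$d_s=c_s\sqrt S/\lambda,\qquad \zeta_s=\sqrt{\lambda S}\;\Pi_sJ_s^{-1}v .$$
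The vector $\zeta_s$ measures the link between the experiments and the poorly explored directions. The round ends as soon as $|\xi_s|\ge2x$. Until then it goes through two stages:

- *Tilt.* Set $c_s=\eta^2$ until $|\zeta_s|\ge\eta^3x$.
- *Shake.* From then on, set $c_s=(-1)^s\eta^{10}$.

Outside rounds we put $c_s=0$.

**Safeguard.** If a prescribed price is infeasible, or would bring the epoch's total of $\lambda^{-2}c_s^2$ above $1/100$, set $d_s=0$ for the rest of the epoch.

We call this policy *relayed ILS*, or RILS$(\delta)$.

### 3.2 How Information Spreads

Section A.1 defines an event $G_t$ of probability at least $1-\delta t^{-20}$ on which the shocks behave typically. All statements below assume that $\delta$ is sufficiently small.

**Lemma 1 (estimation error and loss in an epoch)** *Suppose that epoch $t$ is regular and $G_t$ occurs. For $t\le s\le2t$ we have $\vartheta_s=\widehat\theta_s$, $|\widehat\theta_s-\theta|^2\lesssim L/\lambda$, and*
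$$R_s\le e^{1/50}(R_t+C_0U)$$
*for a constant $C_0$. The factor $e^{1/50}$ can be omitted if $\lambda_{\min}(J_t)\ge\lambda$. Moreover, $S_s\ge\sqrt t/4$ for $s\ge3t/2$.*

In Lemmas 2–4 we assume that *epoch $t$ is regular, $G_t$ occurs, and $R_t\le LU$*. We consider times before the safeguard is triggered; Lemma 4 shows that it never is.

Within a phase, $X\preceq Y$ means $X\le K^jY$ for an absolute constant $j$ that depends on neither $b$ nor $n$. Since $L\le K$, this notation absorbs constants and powers of $L$. We use finitely many such inequalities, and we fix $b$ to be at least four times the largest $j$. **Every factor hidden by $\preceq$ is therefore at most $\eta^{-1/4}$.** Note also that
$$\kappa\le\eta^{20}K_n^{-2}\le\eta^{60},\qquad \lambda^2/t=K_n^{-2}\le\eta^{40}. \tag{3.1}$$

For an interval $I=[s_0,s_1)$ of decisions in a phase, write $\int_I f=\lambda^{-2}\sum_{s\in I}f_s$, and define
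$$\gamma_s=\xi_s+c_s\zeta_s,\qquad Q=Q(I)=\Big(\int_I|\gamma|^2\Big)^{1/2},\qquad \omega=\kappa\eta^{10}.$$
Outside rounds, $\gamma_s=\xi_s$.

**Lemma 2 (dynamics in a phase)** *There are predictable matrices $A_s$ and remainders $Z_s$ with*
$$\xi_{s+1}=\xi_s+\lambda^{-1}A_s\epsilon_{s+1}+Z_s$$
*such that the following hold.*

*(a) $\|A_s\|\preceq1$ and $|\xi_{s+1}-\xi_s|\preceq\kappa^2$. For every $I$, we have $Q\lesssim1$ and*
$$\Big(\int_I\|A\|^2\Big)^{1/2}+\sum_{s\in I}|Z_s|\preceq Q+\omega .$$

*(b) $|\gamma_s|\preceq\|A_s\|+\kappa(|\xi_s|+\eta^{20})$. If $c_s=0$, then $|\xi_s|+\kappa\lambda^2/t\preceq\|A_s\|$.*

*(c) In a round, $|\zeta_{s+1}-\zeta_s|\preceq\kappa^2$. There are scalars $\nu_s$ with*
$$|\nu_s-c_sS/S_s|\preceq|\xi_s|+\eta^{10},\qquad S/S_{s+1}\ge S/S_s-2\lambda^{-2}\nu_s^2,$$
*such that, for every $I$ within the round,*
$$\Big|\zeta_{s_1}-\zeta_{s_0}+\int_I\nu\gamma\Big|\preceq Q^2+\eta^{10}Q+\omega .$$

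Thus $\xi$ is nearly a martingale, and its volatility grows with its size. The next lemma shows that a small floor $\psi$ on the volatility lets it reach a level $x$ in time proportional to $x/\psi$. Additive noise alone would need time proportional to $(x/\psi)^2$.

To each wait stage we attach $(x,\psi)=(\kappa\eta^5,\ \kappa\lambda^2/t)$. To each shake stage we attach the value $x$ of its round and $\psi=\eta^{13}x$.

**Lemma 3 (escape from zero)** *Let $I$ be an initial segment of a wait stage, or an initial segment of a shake stage on which $|\zeta_s|\ge\eta^3x/2$. Then*
$$Q\preceq x,\qquad \int_I|\xi|^2\preceq x^2,\qquad |I|\preceq\lambda^2x/\psi .$$

Hence every cycle finishes quickly. On the other hand, a martingale with bounded quadratic variation can descend from $\eta^4$ to $\eta^4/2$ only about $\eta^{-4}$ times. Together, these facts force the phase to end.

**Lemma 4 (duration and cost of a phase)** *Every phase lasts $\preceq\eta t$ periods and has $\int c^2\preceq\eta$. The safeguard is not triggered, and $\lambda_{\min}(J_{2t})\ge\lambda$.*

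### 3.3 Asymptotic Optimality

**Theorem 1 (one direction of experimentation suffices)** *There are positive constants $\delta_0$ and $C$ such that, for all $\delta\le\delta_0$ and $\theta\in\Theta_0$, the policy $\pi=\mathrm{RILS}(\delta)$ has the following properties.*

*(i) With probability at least $1-\delta$, every price after period $N$ has the form (2.1), and for all $T\ge N$,*
$$\lambda_{\min}(J_T)\ge\frac{\sqrt T}{\log^E(T/\delta)},\qquad |\widehat\theta_T-\theta|^2\le\frac{\log^E(T/\delta)}{\sqrt T},\qquad R_T\le C\sqrt T\log^E(T/\delta).$$

*(ii) The expected total number of test periods over the infinite horizon is at most $N+1$.*

*(iii) $\Delta^\pi_\theta(T)\le C\sqrt T\log^E(T/\delta)$ for all $T\ge1$.*

If the horizon is known, test epochs can be removed altogether.

**Corollary 1 (no tests after the initial sample)** *For every $T\ge1/\delta_0$ there is a policy that starts with $O(\log^ET)$ test periods, always obeys (2.1) afterwards, and has $T$-period regret $O(\sqrt T\log^ET)$ uniformly over $\Theta_0$.*

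**Remark** Keskin and Zeevi (2014, Theorem 5) show that, with Gaussian shocks and $\ell>0$, every policy has worst-case regret at least $c\sqrt T$ over a nondegenerate parameter rectangle. Taking $\Theta_0$ to be such a rectangle, we see that RILS is optimal up to logarithmic factors, even among policies that may experiment with all products.

### 3.4 Qualitative Insights

**Why the scheme is cheap.** The following description is informal. Measure time $\tau$ in units of $\lambda^2$ periods and omit constants. Lemma 2 then reads
$$d\xi\approx(\xi+c\zeta)\,dW,\qquad d\zeta\approx-c\,(\xi+c\zeta)\,d\tau ,$$
where $W$ is a Brownian motion. At $\xi=\zeta=0$ the experiments have no first-order effect. Fluctuations in average demand move $\xi$ slightly off this point. Tilting converts $\xi$ into $\zeta$, and shaking converts $\zeta$ into a larger $\xi$.

A cycle raises $|\xi|$ to $\eta^4$ at a relative cost of about $\eta^5$. From there, noise alone carries $|\xi|$ to order one with probability about $\eta^4$. The relative cost per success is therefore about $\eta$.

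**Unrelated products.** Theorem 1 covers the case where the true matrix $B$ is diagonal. The price of product 1 then has no effect on the demand for any other product, yet experiments on it lead the seller to learn every product's slope. The link is statistical. The seller fits all cross-price effects, and tilting changes the correlations among past prices. A seller who imposed the correct zero restrictions, and fitted each product separately, would cut this link.

## 4 Concluding Remarks

**On the logarithmic factors.** Theorem 1 identifies the best achievable power of $T$. The exponent $E$ grows exponentially in $n$, and we have not optimized $b$, so the stated parameters are not meant for practical use. We do not know whether $O(\sqrt T)$ is attainable under (2.1), or whether a sequence $d_s$ fixed in advance can match Theorem 1.

**Discussion of the main contribution.** Orthogonal pricing makes information grow in every direction by experimenting in every direction. Our result separates the two. With any number of products, the information matrix can grow at nearly the rate $\sqrt T$ in all directions while the deviations from greedy pricing stay on one line.

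## Appendix A: Proofs of the Results in Section 3

Put
$$z_s=p_{s+1}-\bar p_s,\qquad h_s=z_s^{\mathsf T}J_s^{-1}z_s,\qquad \rho_s=(1+1/s+h_s)^{-1},$$
and let $e_s=D_{s+1}-\widehat a_s-\widehat B_sp_{s+1}$. Since $J_{s+1}=J_s+\frac{s}{s+1}z_sz_s^{\mathsf T}$, we have
$$J_{s+1}^{-1}=J_s^{-1}-\rho_sJ_s^{-1}z_sz_s^{\mathsf T}J_s^{-1}. \tag{A.1}$$
By the recursive least squares formula, the fitted demand at any price $p$ changes by
$$\rho_s\big(1/s+(p-\bar p_s)^{\mathsf T}J_s^{-1}z_s\big)e_s . \tag{A.2}$$

In a regular epoch $h_s\lesssim1/\lambda$. Hence $\rho_s\ge1/2$ and $1-\rho_s\lesssim1/\lambda$. Also $\log\det J_s$ increases by at least $h_s/4$ in each period, so $\sum_sh_s\lesssim\log t$ over the epoch.

### A.1 Concentration and Estimation Errors

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $X_s$ be predictable vectors, and fix $i$, $s_0$ and $\delta'>0$. With probability at least $1-\delta'$, for all $s_1$, the quantities
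$$Y=\sum_{s_0\le s<s_1}X_s\epsilon_{i,s+1},\qquad V=\mathbf I+\sum_{s_0\le s<s_1}X_sX_s^{\mathsf T}$$
satisfy $Y^{\mathsf T}V^{-1}Y\le2\bar\sigma^2\log(\sqrt{\det V}/\delta')$.

**The event $G_t$.** The definition refers to predictable objects $A_s$, $\mathcal L_s$, $q_{s+1}$ and $F$, which are given by explicit formulas in Section A.2. Each sequence below is set to zero where it is undefined or has norm above $t$. Let $G_t$ be the event that the following hold for all $i$ and all intervals $I\subseteq[0,2t)$.

- **(G1)** $|\epsilon_{is}|\le\sqrt L$ for $s\le2t$.
- **(G2)** $Y^{\mathsf T}V^{-1}Y\le L$, with sums over $I$, when $X_s$ is the vector $(1,p_{s+1})$, an entry of the matrix of $e\mapsto\mathcal L_s(e)q_{s+1}$, or an entry of $A_s^{\mathsf T}w_s$. The sequence $w_s$ is one of the following: a fixed coordinate vector; $\xi_s/x$ on wait and shake stages; $\nabla F(\xi_s)$ on those stages; or $\xi_s/|\xi_s|$ on rest stages.
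- **(G3)** $\sum_IW_s\lesssim\sum_IW_s\mathbf 1_s+L$, where $\mathbf 1_s$ indicates that $|A_s\epsilon_{s+1}|\ge\sigma\|A_s\|/2$. The weight $W_s$ is either $\min\{1,\|A_s\|^2\}$ or $\min\{1,\|A_s\|^2/(|\xi_s|^2+\psi^2)\}$.

To justify (G3), apply the Paley–Zygmund inequality along a top singular vector of $A_s$. It shows that $\mathbf 1_s=1$ with conditional probability at least some constant $\pi_0>0$. Hence $\exp\sum(\pi_0W_s/2-W_s\mathbf 1_s)$ is a supermartingale, and (G3) fails on a given interval with probability at most $e^{-L}$.

The sub-Gaussian tail, the cited theorem and a union bound now give $\mathbb P(G_t^c)\le t^{C}e^{-L/C}$ for a constant $C$. This is at most $\delta t^{-20}$ when $\delta$ is small.

**Proof of Lemma 1.** After the initial sample, the Gram matrix of the vectors $(1,p_j)$ dominates a constant multiple of $\mathbf I$. By (G2) and Cauchy–Schwarz, for all $p\in\mathbb R^n$,
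$$|\widehat a_s-a+(\widehat B_s-B)p|^2\lesssim L\big(1/s+(p-\bar p_s)^{\mathsf T}J_s^{-1}(p-\bar p_s)\big). \tag{A.3}$$
Thus $|\widehat\theta_s-\theta|^2\lesssim L/\lambda$. This is small, so $\vartheta_s=\widehat\theta_s$ and $|m_s-\varphi(\theta)|^2\lesssim L/\lambda$.

It follows that $R_{s+1}\le R_s+CL/\lambda+2d_s^2$. In the first part of the epoch, $\sum d_s^2\le\sqrt t$. In a round, $S\le S_s\le v^{\mathsf T}J_sv\le R_s$, so $d_s^2\le\lambda^{-2}c_s^2R_s$. The safeguard bounds the product of the factors $1+2\lambda^{-2}c_s^2$ by $e^{1/50}$. If $\lambda_{\min}(J_t)\ge\lambda$, there are no rounds. This proves both bounds on $R_s$.

Prices in the first part are feasible, because $t^{-1/4}$ is small. The choice of sign gives $|v^{\mathsf T}J_s^{-1}z_s|\ge t^{-1/4}/S_s$. By (A.1),
$$S_{s+1}-S_s=\rho_sS_sS_{s+1}(v^{\mathsf T}J_s^{-1}z_s)^2\ge t^{-1/2}/2 .$$
Summing over at least $t/2$ periods gives the last claim. ■

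### A.2 How Information Spreads

**Proof of Lemma 2.** We proceed in six steps.

*Step 1: Derive exact recursions.* Define
$$y_s=\sqrt\lambda\,(m_s-\bar p_s),\qquad k_s=\lambda J_s^{-1}y_s,\qquad g_s=\lambda^{3/2}J_s^{-1}z_s,$$
$$\chi_s=\lambda^2/s+g_s\cdot y_s,\qquad f_s=|g_s|+\lambda^2/s .$$
In a round, also put $q_s=\sqrt{\lambda S}J_s^{-1}v$. Then $g_s=k_s+c_sq_s$, and $\Pi_s$ maps $k_s,q_s,g_s$ to $\xi_s,\zeta_s,\gamma_s$ respectively.

The gradient of fitted revenue at $m_s$ is zero before the update. By (A.2), it equals $\lambda^{-3/2}\rho_s(g_sm_s^{\mathsf T}+\kappa\chi_s\mathbf I)e_s$ afterwards. Multiplying by $\widehat H_{s+1}^{-1}$ gives $m_{s+1}-m_s$. Using (A.1) and $\bar p_{s+1}=\bar p_s+z_s/(s+1)$, we obtain
$$k_{s+1}=k_s-\lambda^{-2}\rho_s\chi_sg_s+\lambda^{-1}\rho_sM_{s+1}(g_sm_s^{\mathsf T}+\kappa\chi_s\mathbf I)e_s. \tag{A.4}$$
The same two formulas give
$$\lambda J_{s+1}^{-1}=\lambda J_s^{-1}-\lambda^{-2}\rho_sg_sg_s^{\mathsf T},\qquad \widehat H_{s+1}=\widehat H_s-\lambda^{-3/2}\rho_s(e_sg_s^{\mathsf T}+g_se_s^{\mathsf T}). \tag{A.5}$$

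By Lemma 1, $|\bar p_s-\varphi(\theta)|^2\le R_s/s\lesssim L^2/\lambda$, so $|y_s|\lesssim L$. Also $|q_s|^2\le2S/S_s\le2$. Hence $|k_s|$, $|g_s|$ and $f_s$ are $\preceq1$, and $|\chi_s|\preceq f_s$. By (G1) and (A.3), summing over the epoch,
$$|e_s|\preceq1,\qquad \sum_s|e_s-\epsilon_{s+1}|^2\lesssim L\sum_s(1/s+h_s)\preceq1. \tag{A.6}$$

*Step 2: Use the spectral gap.* The matrix $M_s$ is self-adjoint for the inner product $\langle w,w'\rangle=w^{\mathsf T}\widehat H_s^{-1}w'$, whose norm is equivalent to $|\cdot|$. The projector $\Pi_s$ is orthogonal for this inner product. The eigenvalues $\mu_j$ of $M_s$ are within constant factors of those of $\lambda J_s^{-1}$. So the top $r$ satisfy $1/K\lesssim\mu_j\lesssim1$, and the others satisfy $\mu_j\lesssim\eta^{20}$.

For any $w$, put $w'=\lambda J_s^{-1}w=M_s\widehat H_sw$. Then $w\cdot w'=\langle M_s^{-1}w',w'\rangle$. Expanding in eigenvectors gives
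$$|w'|\lesssim|\Pi_sw'|+\eta^{20}|w|,\qquad |w'|^2\lesssim|\Pi_sw'|^2+\eta^{20}\,w\cdot w',$$
$$w\cdot w'\lesssim K|\Pi_sw'|^2+\eta^{20}|w|^2 .$$
With $w=y_s$ these become
$$|k_s|\preceq|\xi_s|+\eta^{20},\qquad |k_s|^2\lesssim|\xi_s|^2+\eta^{20}k_s\cdot y_s,\qquad k_s\cdot y_s\preceq|\xi_s|^2+\eta^{20}. \tag{A.7}$$

With $w=\sqrt\lambda z_s$ we get $|g_s|^2\lesssim|\gamma_s|^2+\eta^{20}\lambda^2h_s$. Taking traces in (A.5) gives $\int_I|g|^2\le2\lambda\operatorname{tr}J_t^{-1}\lesssim1$. Finally, $\int_I(\lambda^2/s)^2\le\lambda^2/t$. Therefore
$$Q\lesssim1,\qquad \int_If^2\preceq Q^2+\eta^{20}. \tag{A.8}$$

*Step 3: Bound the movement of the projector.* Write $\Pi_s$ as the contour integral of the resolvent of $M_s$ around its top $r$ eigenvalues. The contour can be chosen with length $\lesssim1$ and distance $\gtrsim1/K$ from the spectrum. So, in a neighborhood of $M_s$ of radius $\gtrsim1/K$, the projector is a smooth function of the matrix, with first and second derivatives $\preceq1$. By (A.5), all matrices used below lie in this neighborhood.

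First update $J_s$ only. This subtracts $\lambda^{-2}\rho_sg_s\langle g_s,\cdot\rangle$ from $M_s$. If $g_s$ were replaced by $g_s-\gamma_s$, the perturbation would act only on the kernel of $\Pi_s$ and would leave the projector unchanged. The two perturbations differ in norm by $\lesssim\lambda^{-2}|\gamma_s||g_s|$. Hence the projector moves by $\preceq\lambda^{-2}|\gamma_s|f_s$.

Next update $\widehat H_s$, and let $\lambda^{-3/2}\mathcal L_s(e_s)$ be the first-order Taylor term of the projector. Since $J_{s+1}$ is predictable, $\mathcal L_s$ is a predictable linear map, and its norm is $\preceq|g_s|$. Altogether,
$$\big\|\Pi_{s+1}-\Pi_s-\lambda^{-3/2}\mathcal L_s(e_s)\big\|\preceq\lambda^{-2}\big(|\gamma_s|f_s+\kappa^2f_s^2\big). \tag{A.9}$$
In particular, $\Pi_s$ and $\Pi_sM_s$ each change by $\preceq\lambda^{-3/2}f_s$ in one period.

*Step 4: Prove (a).* Define $A_s$ by
$$A_se=\rho_sM_s(\gamma_sm_s^{\mathsf T}+\kappa\chi_s\Pi_s)e+\kappa\mathcal L_s(e)k_s. \tag{A.10}$$
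Then $\|A_s\|\preceq|\gamma_s|+\kappa f_s\preceq1$, and (A.8) gives $\int_I\|A\|^2\preceq Q^2+\omega^2$. Multiplying (A.4) by $\Pi_{s+1}$ and using Step 3 yields
$$|\xi_{s+1}-\xi_s-\lambda^{-1}A_se_s|\preceq\lambda^{-2}\big(|\gamma_s|f_s+\kappa f_s^2\big).$$
This gives the bound on a single increment. By Cauchy–Schwarz and (A.8), the right side sums over $I$ to $\preceq Q+\omega$. By Cauchy–Schwarz and (A.6), so does $\lambda^{-1}|A_s(e_s-\epsilon_{s+1})|$. This proves (a).

Write $\Xi_s=\lambda^{-1}A_s\epsilon_{s+1}$. Since $\lambda^{-1}\le\omega$, (G2) and part (a) give, for each sequence $w_s$ listed in (G2),
$$\Big|\sum_Iw_s\cdot\Xi_s\Big|+\Big|\sum_Iw_s\cdot(\xi_{s+1}-\xi_s)\Big|\preceq Q+\omega. \tag{A.11}$$

*Step 5: Prove (b).* We show that the two terms in $P=\gamma_sm_s^{\mathsf T}+\kappa\chi_s\Pi_s$ cannot cancel. Let $w$ be an eigenvector of $M_s$ in the range of $\Pi_s$, with $\langle w,w\rangle=1$. Then $w^{\mathsf T}J_sw\lesssim K\lambda$. By Lemma 1,
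$$(v\cdot w)^2\le w^{\mathsf T}J_sw/S_s\lesssim K/K_n,$$
which is small. In contrast, $|v\cdot\widehat a_s|\gtrsim1$. So $w$ is at distance $\gtrsim1$ from the line spanned by $\widehat a_s$.

Let $w'$ be the component of $w$ orthogonal to $\widehat a_s$ for $\langle\cdot,\cdot\rangle$. Then $m_s\cdot w'=\langle\widehat a_s,w'\rangle=0$, and $|\Pi_sw'|\gtrsim\langle w,w'\rangle\gtrsim1$. Applying $P$ to $w'$ gives $\|P\|\gtrsim\kappa|\chi_s|$. Because $|m_s|\gtrsim1$, it follows that $\|P\|\gtrsim|\gamma_s|$ as well.

The columns of $P$ lie in the range of $\Pi_s$, where $M_s$ is bounded below by a multiple of $1/K$. Thus (A.10) implies
$$|\gamma_s|+\kappa|\chi_s|\preceq\|A_s\|+\kappa|g_s||k_s| .$$
The first claim in (b) now follows from (A.7).

If $c_s=0$, then $g_s=k_s$ and $\chi_s=\lambda^2/s+k_s\cdot y_s$, with $k_s\cdot y_s\ge0$. By (A.7) and (3.1), $\kappa|k_s|^2\preceq\eta^{20}(|\xi_s|+\kappa\chi_s)$. This term can be absorbed on the left, which proves the second claim.

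*Step 6: Prove (c).* Put $\nu_s=\rho_s(q_s\cdot y_s+c_sS/S_s)$. By (A.1),
$$q_{s+1}=q_s-\lambda^{-2}\nu_sg_s,\qquad S/S_{s+1}=S/S_s-\lambda^{-2}\nu_s^2/\rho_s .$$
Cauchy–Schwarz gives $(q_s\cdot y_s)^2\le(S/S_s)\,k_s\cdot y_s$. With (A.7), this proves both claims about $\nu_s$.

Next,
$$\zeta_{s+1}-\zeta_s=-\lambda^{-2}\nu_s\gamma_s+(\Pi_{s+1}-\Pi_s)q_{s+1},$$
which has norm $\preceq\kappa^2$. We sum the last term using (A.9). By (A.8), the remainders contribute $\preceq Q(Q+\eta^{10})+\kappa^2$. The vector $q_{s+1}$ is determined by the first $s$ observations, so (G2) and (A.6) bound the sum of the linear terms by
$$\preceq\kappa\Big(\lambda^{-2}+\int_If^2\Big)^{1/2}\preceq\kappa Q+\omega .$$
Since $\kappa\le\eta^{10}$, part (c) follows. ■

**Proof of Lemma 3.** In both cases $\kappa K_n^{-2}\le\psi\le x$ and $\omega\le\eta^5x$, and $|\xi_s|\le2x$ on $I$. By (3.1), $\kappa^2\le\eta^{20}\psi$. Hence $|\Xi_s|$ and the one-period increments of $\xi$ (and of $\zeta$, in a shake stage) are at most $\eta\psi$.

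*Step 1: Bound the volatility from below.* Split $I$ into consecutive pairs, with at most one period left over. We claim that each pair contains a period $s$ such that
$$|\gamma_{s'}|+|\xi_{s'}|+\psi\preceq\|A_s\|\quad\text{for both members $s'$ of the pair.} \tag{A.12}$$
In a wait stage this follows from Lemma 2(b).

In a shake stage the two controls have opposite signs. We have $|\xi+c\zeta|+|\xi-c\zeta|\ge2\max\{|\xi|,|c\zeta|\}$ and $|c_s\zeta_s|\ge\psi/2$. So the member $s$ with the larger $|\gamma_s|$ satisfies $|\gamma_s|\gtrsim|\xi_s|+\psi$. Since $\psi\ge\kappa\eta^{18}$, the error term in Lemma 2(b) is at most $\eta^2(|\xi_s|+\psi)$ and can be absorbed. This proves (A.12). It follows that
$$Q^2+\int_I|\xi|^2\preceq\int_I\|A\|^2+\lambda^{-2}.$$

*Step 2: Bound the quadratic variation.* For $s\in I$,
$$|\xi_{s+1}|^2\ge|\xi_s|^2+2\xi_s\cdot\Xi_s+|\Xi_s|^2-6x|Z_s| .$$
Summing, and using (A.11) and Lemma 2(a), gives $\sum_I|\Xi_s|^2\preceq x^2+xQ$. The first weight in (G3) gives $\int_I\|A\|^2\preceq\sum_I|\Xi_s|^2+\lambda^{-2}$. Combining these with Step 1,
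$$Q^2+\int_I|\xi|^2\preceq x^2+xQ .$$
This proves the first two claims.

*Step 3: Bound the duration.* We use a discrete version of the classical local-time argument. Let
$$F(\xi)=\sum_{i=1}^n\int_0^{\xi_i}\arctan(z/\psi)\,dz .$$
Then $0\le F(\xi)\lesssim|\xi|$ and $|\nabla F|\lesssim1$. The Hessian of $F$ is at least $\psi(|\xi|^2+\psi^2)^{-1}\mathbf I$. Since $|\Xi_s|\le\psi$, Taylor's theorem gives
$$F(\xi_{s+1})\ge F(\xi_s)+\nabla F(\xi_s)\cdot\Xi_s+\frac{\psi|\Xi_s|^2}{6(|\xi_s|^2+\psi^2)}-C|Z_s| .$$
Summing, and using (A.11), Lemma 2(a) and $Q\preceq x$, we obtain
$$\sum_I\frac{|A_s\epsilon_{s+1}|^2}{|\xi_s|^2+\psi^2}\preceq\frac{\lambda^2x}{\psi}.$$
By (G3), the second weight $W_s$ therefore sums to $\preceq\lambda^2x/\psi$. By (A.12), $1\preceq W_s$ for at least one member of each pair. This proves the last claim. ■

**Proof of Lemma 4.** In every round $\kappa\eta^5\le x<\eta^4$, and hence $\omega\le\eta^5x$.

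*Step 1: Tilting is short.* Suppose a tilt stage contains the decisions in $I=[s_0,s_1)$, where $s_0$ starts the round and $|I|=\lceil4\eta\lambda^2\rceil$. On $I$ we have $|\gamma_s-\xi_s|\le\eta^5x$ and $|\gamma_s|\le3x$, so $Q\lesssim\eta^{1/2}x$. By (A.11) with coordinate vectors,
$$|\gamma_s-\xi_{s_0}|\preceq\eta^{1/2}x\qquad(s\in I).$$
Lemma 2(c) gives $|\nu_s|\le2\eta^2$, then $1-S/S_s\lesssim\eta^5$, and then $|\nu_s-\eta^2|\preceq\eta^4$. Consequently $|\int_I\nu\gamma|\ge3\eta^3x$.

The error in Lemma 2(c) is $\preceq\eta^4x$, so $|\zeta_{s_1}-\zeta_{s_0}|\ge2\eta^3x$. Since $|\zeta_{s_0}|<\eta^3x$, the stage ends by $s_1$. A tilt stage thus lasts at most $5\eta\lambda^2$ periods and has $\int c^2\le5\eta^5$.

*Step 2: Shaking preserves the link.* Let $I=[s_0,s_1)$ be an initial segment of a shake stage on which $|\zeta_s|\ge\eta^3x/2$. Lemma 3 gives $Q\preceq x$ and $|I|\preceq\eta^{-13}\lambda^2$. By Lemma 2(c), $\nu_s^2\preceq|\xi_s|^2+\eta^{20}$. Using Lemma 3 again,
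$$\int_I\nu^2\preceq x^2+\eta^7\preceq\eta^7 .$$
Cauchy–Schwarz and Lemma 2(c) now give $|\zeta_{s_1}-\zeta_{s_0}|\preceq\eta^{7/2}x$.

Since $|\zeta_{s_0}|\ge\eta^3x$, we get $|\zeta_{s_1}|\ge\eta^3x/2$. By induction on $s_1$, the hypothesis holds on the whole stage. A shake stage thus lasts $\preceq\eta^{-13}\lambda^2$ periods and has $\int c^2\preceq\eta^7$.

*Step 3: There are few cycles.* We follow Doob's crossing argument. Every cycle after the first starts with $|\xi|\ge\eta^4$. Let $w_s=\xi_s/|\xi_s|$ on rest stages and $w_s=0$ elsewhere. On rest stages, convexity gives
$$w_s\cdot(\xi_{s+1}-\xi_s)\le|\xi_{s+1}|-|\xi_s| .$$
So each completed rest stage after the first contributes at most $-\eta^4/2$ to $\sum w_s\cdot(\xi_{s+1}-\xi_s)$.

Apply (A.11) from the start of the second cycle to the end of the last completed rest stage. Since $Q\lesssim1$, the number of cycles is $\preceq\e^{\,}\eta^{-4}$. Each completed round at least doubles $|\xi|$, so a cycle has $\lesssim\log t$ rounds. The number of rounds is therefore also $\preceq\eta^{-4}$.

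*Step 4: Add up.* On rest stages $|\gamma_s|>\eta^4/2$. Since $Q\lesssim1$, they take $\lesssim\eta^{-8}\lambda^2$ periods in total. By Lemma 3, each wait stage takes $\preceq\eta^5t$ periods. Using (3.1), the duration of the phase is
$$\preceq\eta^{-8}\lambda^2+\eta^{-4}\big(\eta^5t+\eta^{-13}\lambda^2\big)\preceq\eta t .$$
Its cost is $\int c^2\preceq\eta^{-4}\eta^5=\eta$.

The eigenvalues of $J_s$ never decrease, so each pair $(i,r)$ occurs in at most one phase. There are thus at most $n^2$ phases, and in each of them $\eta\le1/L$. For small $\delta$, their total duration is below $t/3$ and their total cost is below $1/200$. In addition,
$$|d_s|\le\sqrt{R_s}/\lambda\lesssim LK_n\kappa\le L/K_n^2,$$
so all prescribed prices are feasible.

The safeguard is therefore not triggered, and the phases stop before the epoch ends. They can stop only when $\lambda_{\min}(J_s)\ge\lambda$. ■

### A.3 Asymptotic Optimality

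**Proof of Theorem 1.** Write $\lambda(t)$ and $U(t)$ for the parameters of epoch $t$, and call the epoch *good* if $G_t$ occurs. We have $\lambda(2t)\le\sqrt2\,\lambda(t)$, $U(2t)\ge\sqrt2\,U(t)$, and $e^{1/50}\le2^{1/30}$.

By Lemma 1, if all epochs in $[t',t)$ are regular and good, then
$$R_t\lesssim(t/t')^{1/30}R_{t'}+U(t). \tag{A.13}$$
By Lemma 4, a regular good epoch with $R_t\lesssim U(t)$ is followed by a regular epoch.

*Step 1: Follow the policy after a block of tests.* Let $t_0$ be $N$ or the end of a test epoch, so that $\lambda_{\min}(J_{t_0})\gtrsim t_0$. We claim that if all epochs in $[t_0,t]$ are good, then they are regular and $R_{2t}-R_t\lesssim U(t)$.

Let $t_1$ be the first epoch from $t_0$ on with $\lambda(t_1)>\lambda_{\min}(J_{t_0})$. Then $t_1>t_0$. Epochs before $t_1$ are regular and have no phases, so the claim holds for them by Lemma 1.

Epoch $t_1$ is regular because $\lambda(t_1)/2\le\lambda(t_1/2)$. Since $t_0\lesssim\lambda(t_1)\le\sqrt{t_1}$, we also have $R_{t_1}\lesssim t_0+U(t_1)\lesssim U(t_1)$. Induction, using (A.13) with $t'=t_1$ and Lemma 4, proves the claim for later epochs.

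*Step 2: Prove (i).* All epochs are good with probability at least $1-\delta$. On that event, Step 1 with $t_0=N$ shows that they are all regular.

For $T\in[t,2t]$ we then have $\lambda_{\min}(J_T)\ge\lambda(t)/2$ and $R_T\lesssim N+U(t)$. Lemma 1 bounds the estimation error. Since $LK_n\le\log^{E/7}(T/\delta)$, part (i) follows.

*Step 3: Prove (ii) and (iii).* Fix an epoch $t$, and let $t'$ be the first epoch with $t'\ge t^{1/10}$. With probability at least $1-2\delta t^{-2}$, all epochs in $[t',t]$ are good. On this event, epoch $t$ is regular and $R_{2t}-R_t\lesssim U(t)$, for the following reasons.

- If $t'=N$, or if a test epoch occurs in $[t',t)$, this follows from Step 1.
- Otherwise $t'<2t^{1/10}$, and (A.13) gives $R_{t/2}\lesssim t^{1/10+1/30}+U(t/2)\lesssim U(t/2)$. So epoch $t$ is regular, and (A.13) gives $R_{2t}\lesssim U(t)$.

The expected number of test periods after $N$ is thus at most $\sum_t2\delta/t\le1$, where the sum runs over epochs. This proves (ii). Since $R_{2t}-R_t\lesssim t$ always holds,
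$$\mathbb ER_T\lesssim N+\sum_{t\le T}\big(U(t)+1/t\big)\lesssim\sqrt T\log^E(T/\delta),$$
again summing over epochs. This proves (iii). ■

**Proof of Corollary 1.** Take $\delta=1/T$, and modify RILS so that it prices greedily forever once it would enter a test epoch. Under the same shocks, the two policies coincide on the event in Theorem 1(i). The complement has probability at most $1/T$ and contributes $O(1)$ to the regret. ■
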